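\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{remark}[definition]{Remark}

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\G}{\mathcal G}
\newcommand{\ff}{\mathbf f}
\newcommand{\gs}{\mathbf g}
\newcommand{\ee}{\mathbf e}
\newcommand{\eps}{\varepsilon}
\newcommand{\tM}{\widetilde M}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[A density theorem for stable Gabor phase retrieval]{A density theorem with threshold $2^{d+1}$ for stable Gabor phase retrieval in Gaussian shift-invariant spaces}
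\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how many spectrogram samples are needed for Lipschitz stable phase retrieval in the complex shift-invariant space generated by the integer translates of a Gaussian on $\R^d$, with the same Gaussian as window. For $d=1$, Grohs and Liehr proved a stability estimate that uses the spectrogram on entire lines. We show that every discrete set satisfying their estimate, up to arbitrarily small losses in its exponent, has lower Beurling density at least $2^{d+1}$ per unit volume of the signal domain. Conversely, every set of larger density, with bounded frequencies and relatively separated window positions, satisfies the estimate in this sense after an arbitrarily small perturbation into general position. For sets in general position of density below $2^{d+1}$, stability with any such exponent fails already at translates of the Gaussian. On the other hand, for these sets density above $4$ suffices in every dimension if the signal has no large gaps. The main tool is a Monge--Amp\`ere inequality for the logarithmic size of a difference of two spectrograms.
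\end{abstract}

\maketitle

\section{Introduction}

Gabor phase retrieval asks for the recovery of a function $f$, up to a constant of modulus one, from the spectrogram $|\G f|^2$, where
\[
\G f(x,\xi)=\int_{\R^d}f(t)\varphi(t-x)e^{-2\pi i\xi\cdot t}\,dt,\qquad \varphi(t)=e^{-|t|^2/(2\sigma^2)}.
\]
For $d=2$ this is a model of ptychography. We consider signals in the space
\[
V^\infty(\varphi)=\Big\{\sum_{n\in\Z^d}\ff_n\,\varphi(\cdot-n):\ \ff\in\ell^\infty(\Z^d)\Big\},
\]
which has one complex degree of freedom per unit volume, and ask how many samples of $|\G f|^2$ per unit volume are needed for stable recovery.

In linear sampling such questions are answered by density theorems in the spirit of Beurling and Landau \cite{Landau}; see \cite{GRS} for Gaussian generators. In complex phase retrieval one expects the answer to be four. Indeed, $4n-4$ generic intensities determine every vector in $\C^n$ \cite{CEHV}, at least $4n-O(\log n)$ are necessary \cite{HMW}, and the same factor appears for band-limited signals \cite{YPB,Wellershoff}.

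The results on $V^\infty(\varphi)$ that are closest to ours concern $d=1$. Gr\"ochenig \cite{Groechenig} showed that a real-valued signal is determined by unsigned samples of density above two, and Romero \cite{Romero} extended this to a class of totally positive generators. Grohs and Liehr proved that complex signals with summable coefficients are determined by spectrogram samples on suitable lattices \cite{GL1}. In \cite{GL2} they established Lipschitz stability from the spectrogram on the lines $\frac12\Z\times\R$, and gave an algorithm that uses $O(s\log^{3/2}s)$ samples on an interval of length $s$ at fixed accuracy. Cheng, Wu and Xian \cite{CWX} improved the constants and treated linear canonical transforms, again on the basis of lines. Discrete uniqueness sets without a shift-invariant model are studied in \cite{GLR,CLS,DGLT}.

We prove a density theorem for the stability estimate of \cite{GL2}, for irregular sampling sets and in every dimension. The threshold is $2^{d+1}$. It agrees with the expected value four only on the line. In the plane it is eight, and in space it is sixteen.

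\subsection{Notation}

We put $a=1/(4\sigma^2)$, so that $\varphi(t)=e^{-2a|t|^2}$. The step-size is one; for step-size $\beta$, a dilation multiplies all thresholds by $\beta^{-d}$. We write $T_yf=f(\cdot-y)$, $\T=\{\tau\in\C:|\tau|=1\}$, $B(y,r)$ for the open ball, and $B_r=B(0,r)$. As in \cite{GL2}, the tensor product of $f$ is $f_\omega=(T_\omega f)\overline f$. The difference of two spectrograms is
\[
\Sigma_{f,g}=|\G f|^2-|\G g|^2 .
\]

A \emph{sampling set} is a countable family $X$ of points $z_i=(x_i,\xi_i)\in\R^{2d}$. We put $\|F\|_X=\sup_i|F(z_i)|$ and define the lower density of $X$ with respect to the window positions,
\[
D^-(X)=\liminf_{R\to\infty}\ \inf_{y\in\R^d}\frac{\#\{i:x_i\in B(y,R)\}}{|B_R|}.
\]
We call $X$ \emph{admissible} if $\sup_i|\xi_i|<\infty$ and $\sup_y\#\{i:x_i\in B(y,1)\}<\infty$. The letters $C$ and $c$ denote positive constants that may change from line to line.

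\subsection{Main results}

The stability theory of \cite{GL2} rests on the following estimate, contained in the proof of \cite[Lemma 3.8]{GL2}: for $d=1$ and all $f,g\in V^\infty(\varphi)$,
\[
\|f_\omega-g_\omega\|_\infty\le Ce^{a|\omega|^2}\sup_{n\in\Z}\|\Sigma_{f,g}(\tfrac n2,\cdot)\|_{L^1(\R)}.
\]
We ask for the same estimate from discrete samples. We also introduce a much weaker property, which only concerns the simplest signals.

\begin{definition}
A sampling set $X$ is \emph{$\eps$-stable} if there is a $C$ such that
\begin{equation}\label{eq:stable}
\|f_\omega-g_\omega\|_\infty\le Ce^{(1+\eps)a|\omega|^2}\|\Sigma_{f,g}\|_X
\end{equation}
for all $f,g\in V^\infty(\varphi)$ and $\omega\in\R^d$. It is \emph{stable at the Gaussians} if there are $C$ and $\mu$ such that
\begin{equation}\label{eq:gauss}
\min_{\tau\in\T}\|T_k\varphi-\tau g\|_{L^\infty(B(k,r))}\le Ce^{\mu r^2}\|\Sigma_{T_k\varphi,g}\|_X
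\end{equation}
for all $k\in\Z^d$, $r>0$ and $g\in V^\infty(\varphi)$ with $\|g-T_k\varphi\|_\infty\le1$.
\end{definition}

No set is $\eps$-stable for an $\eps<0$ (Remark \ref{rem:exponent}). A set that is $\eps$-stable for some $\eps$, however large, is stable at the Gaussians (Lemma \ref{lem:sync}).

Density alone cannot imply stability. For example, samples with $\xi_i=0$ do not distinguish $f$ from $\overline f$. Definition \ref{def:gp} singles out the admissible sets \emph{in general position}. Our main theorem says that these sets are abundant and that density decides their stability.

\begin{theorem}\label{thmA}
Let $d\ge1$ and let $X$ be admissible.
\begin{enumerate}
\item For every $\delta>0$, moving each point of $X$ by at most $\delta$ can produce a set in general position.
\item If $X$ is in general position and $D^-(X)>2^{d+1}$, then $X$ is $\eps$-stable for every $\eps>0$. Moreover, for every $\alpha\in(0,1)$ there is a $C$ such that
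\begin{equation}\label{eq:holder}
\|\Sigma_{f,g}\|_{L^\infty(\R^{2d})}\le C\|\Sigma_{f,g}\|_X^\alpha
\end{equation}
for all $f,g\in V^\infty(\varphi)$ with $\|f\|_\infty,\|g\|_\infty\le1$.
\item If $X$ is in general position and $D^-(X)<2^{d+1}$, then $X$ is not stable at the Gaussians.
\end{enumerate}
\end{theorem}

No special design of the sampling set achieves the conclusions of part (2) at a density below $2^{d+1}$.

\begin{theorem}\label{thmB}
Let $X$ be an arbitrary sampling set.
\begin{enumerate}
\item If $X$ is $\eps$-stable, $\eps\ge0$, then $D^-(X)\ge2^{d+1}\big(1+\sqrt{\eps/2}\big)^{-d}$.
\item If \eqref{eq:holder} holds for some $\alpha\in(0,1)$, then $D^-(X)\ge2^{d+1}\big(1+\sqrt{1/\alpha-1}\big)^{-d}$.
\item If $X$ is stable at the Gaussians, then $D^-(X)\ge2^d$.
\end{enumerate}
In particular, $D^-(X)\ge2^{d+1}$ if $X$ is $\eps$-stable for every $\eps>0$, or if \eqref{eq:holder} holds for every $\alpha\in(0,1)$.
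\end{theorem}

Above the threshold we obtain a discrete and multivariate form of \cite[Theorem 3.10]{GL2}, under the following version of condition \textbf{(P)} of that paper:
\[
|f(p_j)|\ge\gamma\ \ (1\le j\le J),\quad\text{and the graph with edges }|p_i-p_j|\le r\text{ is connected}.\tag{\textbf{P}}
\]

\begin{corollary}\label{corC}
Let $X$ be in general position with $D^-(X)>2^{d+1}$, and let $\eps>0$. There is a $C$ with the following property. Let $f,g\in V^\infty(\varphi)$ with $\|f\|_\infty,\|g\|_\infty\le1$, let $f$ satisfy \textbf{(P)}, and put $I=\bigcup_jB(p_j,r)$. Then for every $R>0$,
\[
\min_{\tau\in\T}\|f-\tau g\|_{L^\infty(I)}\le\frac{CJ}{\gamma^3}\,e^{(1+\eps)ar^2}\Big(\sup_{\dist(x_i,I)\le R}|\Sigma_{f,g}(z_i)|+e^{-R}\Big).
\]
\end{corollary}

For instance, let $d=1$, fix $\gamma,r,\delta$, and perturb $(4+\delta)^{-1}\Z\times\{0\}$ into general position. Then $(4+\delta)s+O(\log(s/\rho))$ samples, taken in an arbitrarily narrow frequency band, determine such a signal on an interval $I$ of length $s$ to accuracy $\rho$. This removes the factor $\log^{3/2}$ from the sample count in \cite{GL2}. Unlike \cite{GL2}, we do not provide an efficient algorithm.

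The exponential threshold is caused by regions where the signal is very small. If \textbf{(P)} holds throughout $\R^d$, the number four returns.

\begin{theorem}\label{thmD}
Let $d\ge1$, let $X$ be in general position with $D^-(X)>4$, and let $\gamma,r>0$. There is a $C$ such that \eqref{eq:stable} holds with $\eps=0$ for all $f,g\in V^\infty(\varphi)$ that satisfy $\|f\|_\infty,\|g\|_\infty\le1$ and $\sup_{B(y,r)}|f|\ge\gamma$ for every $y\in\R^d$.
\end{theorem}

The two thresholds have a common source. A difference of spectrograms has the form $\re(U\overline V)$. At large scales, the numbers of coefficients of $U$ and of $V$ that matter per unit volume are determinants $\det H_1$ and $\det H_2$ of positive semidefinite matrices. A set in general position can only overlook $\re(U\overline V)$ where
\begin{equation}\label{eq:MAintro}
2\det H_1+2\det H_2\ge D^-(X).
\end{equation}
A difference of constant size corresponds to $H_1+H_2=2\,\mathrm{Id}$. For signals without gaps, $H_1=H_2=\mathrm{Id}$ and the left-hand side is $4$. At a single Gaussian, $H_1=0$ and it is $2^{d+1}$.

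We leave three points undecided: the case $D^-(X)=2^{d+1}$, whether a set that is not in general position can be stable at the Gaussians with $2^d\le D^-(X)<2^{d+1}$, and whether $4$ is optimal in Theorem \ref{thmD}.

\subsection{Outline}

Section \ref{sec:prelim} expresses spectrograms and tensor products through matrices of rank two. Section \ref{sec:MA} defines general position and proves \eqref{eq:MAintro}. Section \ref{sec:density} contains the proofs of the stability and instability results. Theorem \ref{thmA}(1) is proved in the Appendix.

\section{Preliminaries on Gaussian shift-invariant spaces}\label{sec:prelim}

\subsection{Gaussian generators}

We use the stability of Gaussian shifts in a local form.

\begin{lemma}\label{lem:gauss}
Let $\Gamma\subset\R^n$ be a lattice and $\phi(t)=e^{-t\cdot St}$ with $S$ positive definite. There are $C$ and $R$ such that every $E=\sum_{p\in\Gamma}b_pT_p\phi$ with $b\in\ell^\infty(\Gamma)$ satisfies $C^{-1}\|b\|_\infty\le\|E\|_\infty\le C\|b\|_\infty$. If $|b_p|=\|b\|_\infty$, then $\sup_{B(p,R)}|E|\ge C^{-1}\|b\|_\infty$.
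\end{lemma}

\begin{proof}
The upper bound is clear. The periodization of $|\hat\phi|^2$ is smooth and positive, so $\phi$ has a dual generator $\tilde\phi\in L^1$ with $b_p=\langle E,T_p\tilde\phi\rangle$; compare \cite[Section 2]{GL2}. This gives the lower bound. For the last claim, choose $R$ so large that the part of the integral outside $B(p,R)$ is at most $\frac12\|b\|_\infty$.
\end{proof}

\subsection{Spectrograms and tensor products}

For a bounded Hermitian matrix $M=(M_{jk})_{j,k\in\Z^d}$, meaning one with bounded entries, put $\tM_{jk}=e^{-a|j-k|^2/2}M_{jk}$ and
\begin{align*}
Q_M(x,\xi)&=\sum_{j,k}M_{jk}e^{-a|x-j|^2-a|x-k|^2}e^{-\pi i(j-k)\cdot\xi}\\
&=\sum_{j,k}\tM_{jk}e^{-2a|x-\frac{j+k}2|^2}e^{-\pi i(j-k)\cdot\xi}.
\end{align*}
Let $f,g\in V^\infty(\varphi)$ have defining sequences $\ff,\gs$, and let $M=\ff\ff^*-\gs\gs^*$. Completing squares gives
\begin{align}
\Sigma_{f,g}(x,\xi)&=(\pi\sigma^2)^de^{-2\pi^2\sigma^2|\xi|^2}Q_M(x,\xi),\label{eq:spec}\\
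(f_\omega-g_\omega)(x+\tfrac\omega2)&=e^{a|\omega|^2}\sum_{j,k}\tM_{jk}e^{-4a|x-\frac{j+k}2|^2-2a|\omega+\frac{j-k}2|^2}.\label{eq:tensor}
\end{align}
Thus $|\Sigma_{f,g}|\le C|Q_M|$ everywhere, and the two are comparable on an admissible set. Translating $f$ and $g$ by $y\in\Z^d$ shifts both indices of $M$, and translates $Q_M$ in $x$.

For sequences $u,v$ we write $[u,v]=i(uv^*-vu^*)$. Then
\begin{equation}\label{eq:bracket}
\ff\ff^*-\gs\gs^*=[\ff+\gs,\tfrac i2(\ff-\gs)],\qquad [u,v-tu]=[u,v]\quad(t\in\R).
\end{equation}
We measure sizes near $x\in\R^d$ by
\[
\|u\|_x^2=\sum_j|u_j|^2e^{-2a|x-j|^2},\qquad \|M\|_x^2=\sum_{j,k}|M_{jk}|^2e^{-2a|x-j|^2-2a|x-k|^2}.
\]
In particular $|\tM_{jk}|\le\|M\|_{(j+k)/2}$. Since $\|[u,v]\|_x^2=2\|u\|_x^2\|v\|_x^2-2\re(\langle u,v\rangle_x^2)$, we have
\begin{equation}\label{eq:area}
\|[u,v]\|_x\le2\|u\|_x\|v\|_x,\qquad \|[u,v]\|_x\ge\|u\|_x\|v\|_x\ \text{ if }\re\langle u,v\rangle_x=0.
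\end{equation}

The passage from tensor products to signals is the phase synchronization of \cite{GL2}.

\begin{lemma}\label{lem:sync}
Let $\|f\|_\infty,\|g\|_\infty\le2$, and let $f$ satisfy \textbf{(P)} with $J\ge1$ and $0<\gamma\le1$. Put $I=\bigcup_jB(p_j,r)$ and $\Delta=\sup\{|f_\omega(t)-g_\omega(t)|:t\in I,\ |\omega|\le r\}$. Then $\min_{\tau\in\T}\|f-\tau g\|_{L^\infty(I)}\le15J\gamma^{-3}\Delta$.
\end{lemma}

\begin{proof}
Choose $\tau_j\in\T$ with $\tau_jg(p_j)\overline{f(p_j)}\ge0$. Then $|f(p_j)-\tau_jg(p_j)|\le\Delta/\gamma$. The identity
\[
(f-\tau_jg)(t)\,\overline{f(p_j)}=f(t)\overline{f(p_j)}-g(t)\overline{g(p_j)}+\tau_jg(t)\,\overline{(\tau_jg-f)(p_j)}
\]
gives $|f(t)-\tau_jg(t)|\le3\Delta/\gamma^2$ for $|t-p_j|\le r$. If $|p_i-p_j|\le r$, evaluation at $p_j$ yields $|\tau_i-\tau_j|\le6\Delta/\gamma^3$. It remains to sum along paths in the graph.
\end{proof}

\section{General position and a Monge--Amp\`ere inequality}\label{sec:MA}

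\subsection{Sets in general position}

A matrix $[u,v]$ with finitely supported $u$ and $v$ depends on $2\#\supp u+2\#\supp v$ real parameters. General position means that $Q_{[u,v]}$ cannot be very small at many more points than that.

\begin{definition}\label{def:gp}
A point $z=(x,\xi)$ is \emph{$N$-small} for $M$ if $|Q_M(z)|<e^{-N^{3/2}}\|M\|_x$. An admissible set $X$ is \emph{in general position} if there is an $N_0$ such that the following holds for all integers $N\ge N_0$, all $y\in\Z^d$ and all $u,v$ supported in $B(y,N)$: the number of $i$ such that $x_i\in B(y,N)$ and $z_i$ is $N$-small for $[u,v]$ is at most
\[
2\#\supp u+2\#\supp v+N^{d-1/4}.
\]
\end{definition}

This property, including the value of $N_0$, is invariant under translation of the positions by $\Z^d$. The same is true of the counting functions that define $D^-(X)$.

\subsection{The inequality}

For $N\ge1$, a sequence $u$ and a matrix $M$, define
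\[
L_Nu(x)=\frac{|x|^2}2+\frac{\log\|u\|_{Nx}}{2aN^2},\qquad L_NM(x)=|x|^2+\frac{\log\|M\|_{Nx}}{2aN^2}.
\]
Both are positive multiples of logarithms of sums of exponentials of affine functions, hence convex. For $u_j\neq0$, the affine function
\[
\lambda_j(x)=\frac{|x|^2}2+\frac{\log\big(|u_j|e^{-a|Nx-j|^2}\big)}{2aN^2}
\]
has gradient $j/N$ and lies below $L_Nu$. The gradient of $L_Nu$ is a weighted average of the vectors $j/N$, $j\in\supp u$.

We consider families depending on a parameter $N$ that tends to infinity along a sequence, under the growth condition
\begin{equation}\label{eq:growth}
|u_j|+|v_j|\le\exp\big(C_0N^2+\tfrac78a|j|^2\big),\qquad j\in\Z^d .
\end{equation}
The definitions of $Q_M$ and $\|M\|_x$ remain meaningful for $M=[u,v]$. Condition \eqref{eq:growth} bounds $L_Nu$, $L_Nv$ and $L_NM$ from above on compact sets. Recall that convex functions which are uniformly bounded above on compact sets, and bounded below at some point of a fixed compact set, are uniformly Lipschitz on compact sets. If $L_NM$ is bounded below at such a point, then so is $L_Nu$ by \eqref{eq:area}, and both converge locally uniformly along a subsequence.

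We use Alexandrov's theorem in the following form \cite[Theorem 13.51]{RW}. At almost every point, a convex function has a second order Taylor expansion, and its gradient is differentiable there relative to its domain of definition. We write $D^2$ for the resulting Hessian.

That Monge--Amp\`ere measures count monomials is familiar from toric and tropical geometry; see \cite{PR}. The difficulty here is that the two terms of $[u,v]$ may cancel almost completely, and in different ways at different places.

\begin{proposition}\label{prop:MA}
Let $X$ be in general position. For each $N$ in a sequence tending to infinity, let $X_N$ be a translate of $X$ by an element of $\Z^d\times\{0\}$, and let $M=[u,v]$, where $u,v$ depend on $N$ and satisfy \eqref{eq:growth}. Suppose that $L_Nu\to\psi$ and $L_NM\to\Psi$ locally uniformly on $\R^d$. Let $\Omega\subset\R^d$ be open, and assume that
\[
|Q_M(x,\xi)|\le e^{o(N^2)}\qquad\text{for }(x,\xi)\in X_N,
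\]
uniformly for $x/N$ in compact subsets of $\Omega$. Then at almost every $x\in\Omega$ with $\Psi(x)>|x|^2$, the matrices $H_1=D^2\psi(x)$ and $H_2=D^2\Psi(x)-H_1$ are positive semidefinite and
\[
2\det H_1+2\det H_2\ge D^-(X).
\]
\end{proposition}

\begin{proof}
Put $G=\Psi-2\psi$. All error terms $o(1)$ refer to $N\to\infty$ and are uniform on compact sets.

\textbf{Step 1: Removing the cancellation.} For $p\in\R^d$, let $t_p\in\R$ minimize $\|v-tu\|_{Np}$ and put $w_p=v-t_pu$. Then $M=[u,w_p]$, and \eqref{eq:area} gives
\begin{equation}\label{eq:wp}
L_Nw_p\ge\Psi-\psi-o(1),\qquad L_Nw_p(p)=\Psi(p)-\psi(p)+o(1).
\end{equation}
For $p$ in a compact set, $|t_p|\le\|v\|_{Np}/\|u\|_{Np}\le e^{CN^2}$. Hence $w_p$ satisfies \eqref{eq:growth} with a larger constant, and the functions $L_Nw_p$ are uniformly Lipschitz on compact sets. We claim that
\begin{equation}\label{eq:chain}
L_Nw_p(x)\le\psi(x)+\max_{[p,x]}G+o(1),
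\end{equation}
where $[p,x]$ denotes the line segment.

Divide the segment into $\lceil N\rceil$ equal steps, and let $p',p''$ be consecutive division points. Since $w_{p'}=w_{p''}+(t_{p''}-t_{p'})u$ is an orthogonal decomposition for $\re\langle\cdot,\cdot\rangle_{Np''}$, we have $|t_{p''}-t_{p'}|\,\|u\|_{Np''}\le\|w_{p'}\|_{Np''}$. By \eqref{eq:wp} and the Lipschitz bound,
\[
\frac{\log|t_{p''}-t_{p'}|}{2aN^2}\le L_Nw_{p'}(p'')-L_Nu(p'')\le G(p')+o(1).
\]
Summing over the steps bounds $|t_x-t_p|$ by $\exp\big(2aN^2(\max_{[p,x]}G+o(1))\big)$. Now \eqref{eq:chain} follows from $w_p=w_x+(t_x-t_p)u$ and \eqref{eq:wp}.

\textbf{Step 2: Choice of a base point.} At a density point of $\{\nabla G=0\}$ at which Alexandrov's theorem holds for $\psi$ and $\Psi$, we have $D^2G=0$. It therefore suffices to consider an $x_0\in\Omega$ with $\Psi(x_0)>|x_0|^2$ at which both functions have second order expansions, and at which either $\nabla G(x_0)\ne0$, or $\nabla G(x_0)=0$ and $D^2G(x_0)=0$.

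For small $\rho>0$, put $p=x_0-3\rho\nabla G(x_0)/|\nabla G(x_0)|$ in the first case and $p=x_0$ in the second. Let $x\in B(x_0,2\rho)$. The second order Taylor polynomial of $G$ at $x_0$ increases along the segment from $p$ to $x$ in the first case, and is constant in the second. In both cases $\max_{[p,x]}G-G(x)=o(\rho^2)$ as $\rho\to0$, uniformly in $x$.

Fix $0<\theta<1$ and put $w=w_p$. Let $\Theta_1$ and $\Theta_2$ be the second order Taylor polynomials of $\psi$ and $\Psi-\psi$ at $x_0$. By \eqref{eq:wp} and \eqref{eq:chain}, we can fix $\rho$ so small that, for all large $N$,
\begin{equation}\label{eq:taylor}
|L_Nu-\Theta_1|,\quad|L_Nw-\Theta_2|,\quad|L_Nu+L_Nw-L_NM|\ \le\ \tfrac14\theta\rho^2
\end{equation}
on $B(x_0,2\rho)$. We also require that the closure of this ball lies in $\Omega\cap\{\Psi>|x|^2\}$. Since $L_Nu$ and $L_Nw$ are convex and $\theta$ is arbitrary, second differences show that $H_1$ and $H_2$ are positive semidefinite.

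\textbf{Step 3: Counting coefficients.} Call $j$ \emph{relevant} for $w$ if its affine function satisfies $\lambda_j(x)\ge L_Nw(x)-\theta\rho^2$ at some $x\in B(x_0,\rho)$. For every unit vector $e$ we also have $\lambda_j\le L_Nw$ at $x+\sqrt\theta\rho e$. Subtracting the two inequalities and using \eqref{eq:taylor} gives
\[
|j/N-\nabla\Theta_2(x)|\le C\sqrt\theta\rho,
\]
with $C$ independent of $\theta$ and $\rho$. So $j/N$ lies in the $C\sqrt\theta\rho$-neighborhood of a possibly degenerate ellipsoid of volume $|B_\rho|\det H_2$. For large $N$, there are at most $(\det H_2+C\sqrt\theta)|B_{\rho N}|$ relevant indices, and they all satisfy $|j|\le CN$. The same holds for $u$, with $H_1$ in place of $H_2$. Let $u'$ and $w'$ be the restrictions of $u$ and $w$ to their relevant indices, and put $M'=[u',w']$.

\textbf{Step 4: Counting samples.} Write $|w|_x=\sum_j|w_j|e^{-a|x-j|^2}$, and let $x\in B(x_0,\rho)$. By \eqref{eq:growth}, the indices with $|j|>C_1N$ contribute at most $e^{-2aN^2}\|w\|_{Nx}$ to $|w|_{Nx}$, if $C_1$ is large enough. There are $O(N^d)$ other indices, and we may assume $\rho<1$. Hence
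\[
|w|_{Nx}\le CN^d\|w\|_{Nx},\qquad|w-w'|_{Nx}\le CN^de^{-2a\theta\rho^2N^2}\|w\|_{Nx},
\]
and likewise for $u$. We have $M-M'=[u-u',w]+[u',w-w']$. The last inequality in \eqref{eq:taylor} now shows that, for large $N$ and every $\xi$,
\[
|Q_{M-M'}(Nx,\xi)|+\|M-M'\|_{Nx}\le e^{-a\theta\rho^2N^2}\|M\|_{Nx}.
\]
Moreover, $\|M\|_{Nx}\ge e^{cN^2}$ because $\Psi(x)>|x|^2$. At every point $(Nx,\xi)\in X_N$ with $x\in B(x_0,\rho)$, the hypothesis on $Q_M$ therefore gives
\[
|Q_{M'}(Nx,\xi)|\le e^{-cN^2}\|M'\|_{Nx},\qquad M'\neq0.
\]

Choose an integer $N'=O(N)$, $N'\ge N$, such that $B_{N'}$ contains $B(Nx_0,N\rho)$ and the supports of $u'$ and $w'$. For large $N$, all the points just considered are $N'$-small for $M'$. Definition \ref{def:gp} yields
\[
(D^-(X)-o(1))|B_{\rho N}|\le(2\det H_1+2\det H_2+C\sqrt\theta)|B_{\rho N}|+O(N^{d-1/4}).
\]
Let $N\to\infty$ and then $\theta\to0$.
\end{proof}

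We combine this with the nondegeneracy argument from the obstacle problem \cite{Caffarelli}.

\begin{lemma}\label{lem:growth}
Let $\Psi$ be convex on $\R^d$ and put $q(x)=\Psi(x)-|x|^2$. Suppose that $\tr D^2\Psi\ge2d(1+c_0)$ almost everywhere on $\{q>0\}$, where $c_0>0$. If $q(x_*)>0$, then $\max_{|x-x_*|=1}q(x)\ge q(x_*)+c_0$.
\end{lemma}

\begin{proof}
The distributional Laplacian of a convex function is a positive measure whose absolutely continuous part is $\tr D^2\Psi$. Hence $q(x)-c_0|x-x_*|^2$ is subharmonic on $\{q>0\}\cap B(x_*,1)$. It is positive at $x_*$ and nonpositive where $q=0$. So it attains a value of at least $q(x_*)$ on the sphere $|x-x_*|=1$.
\end{proof}

\section{The density theorem}\label{sec:density}

\subsection{Stability above the threshold}

We prove a weighted estimate, from which the local statement also follows.

\begin{theorem}\label{thm:weighted}
Let $X$ be in general position with $D^-(X)>2^{d+1}$, and let $\eps>0$. There is a $C$ with the following property. For every nonempty $I\subset\R^d$, with $W=e^{-\dist(\cdot,I)}$, and every $M=\ff\ff^*-\gs\gs^*$ with $\ff,\gs\in\ell^\infty(\Z^d)$,
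\begin{equation}\label{eq:weighted}
W\big(\tfrac{j+k}2\big)|\tM_{jk}|\le Ce^{\eps|j-k|^2}\sup_iW(x_i)|Q_M(z_i)|,\qquad j,k\in\Z^d.
\end{equation}
\end{theorem}

\begin{proof}
It suffices to treat small $\eps\le a/8$. Suppose that \eqref{eq:weighted} fails for every $C$.

\textbf{Step 1: Normalization.} For each member of a sequence of counterexamples, choose a pair of indices at which $W(\frac{j+k}2)|\tM_{jk}|e^{-\eps|j-k|^2}$ is at least half of its supremum. After an integer translation of $M$, $I$ and $X$, this pair is $(h,0)$. After multiplying $M$ by a positive number,
\begin{equation}\label{eq:norm}
|\tM_{h0}|=e^{\eps|h|^2},\qquad|\tM_{jk}|\le2e^{\eps|j-k|^2+|j+k-h|/2},\qquad|Q_M(z_i)|\le\eta e^{|x_i-h/2|},
\end{equation}
where $\eta>0$ tends to zero along the sequence. Define $N$ by
\[
N^2=|h|^2+\eps^{-1}\log(1/\eta).
\]
Then $N\to\infty$, $|h|\le N$ and $1/\eta\le e^{\eps N^2}$.

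\textbf{Step 2: A bound that uses the rank.} Put
\[
P_{jk}=M_{jk}e^{-a|j|^2-a|k|^2}=\tM_{jk}e^{-a|j+k|^2/2}.
\]
By \eqref{eq:norm}, with constants that do not depend on $\eps$,
\begin{gather*}
|P_{j0}|,\ |P_{hj}|\le e^{CN^2-a|j|^2/4},\qquad|P_{jj}|\le e^{CN^2-a|j|^2/2},\\
|P_{h0}|\ge e^{-aN^2/2}.
\end{gather*}
Let $E_{jk}=P_{j0}P_{hk}/P_{h0}$. Since $P$ has rank at most two, the Schur complement $P'=P-E$ has rank at most one. Thus $P'_{jk}P'_{kj}=P'_{jj}P'_{kk}$, and one of $|P'_{jk}|,|P'_{kj}|$ is at most $|P'_{jj}P'_{kk}|^{1/2}$. As $|P_{jk}|=|P_{kj}|$, it follows that
\begin{equation}\label{eq:apriori}
|P_{jk}|\le\max\{|E_{jk}|,|E_{kj}|\}+|P'_{jj}P'_{kk}|^{1/2}\le e^{CN^2-a(|j|^2+|k|^2)/4}.
\end{equation}

The matrix with entries $M_{jk}e^{-\frac78a(|j|^2+|k|^2)}$ therefore has Hilbert--Schmidt norm at most $e^{CN^2}$. It has at most one positive and at most one negative eigenvalue. Its spectral decomposition and \eqref{eq:bracket} give $M/\eta=[u,v]$ with $u,v$ satisfying \eqref{eq:growth}.

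\textbf{Step 3: The limit.} By \eqref{eq:norm}, $\|M/\eta\|_{h/2}\ge e^{\eps N^2}$. Pass to a subsequence along which $h/(2N)\to x_*$, $L_Nu\to\psi$ and $L_N(M/\eta)\to\Psi$. Then $|x_*|\le\frac12$, and $q=\Psi-|x|^2$ satisfies
\[
q(x_*)\ge\frac\eps{2a}>0.
\]
Let $|x|\le2$. By \eqref{eq:apriori}, there is a $C_1$, independent of $\eps$, such that the terms with $|j|+|k|>C_1N$ contribute at most $1$ to $\|M\|_{Nx}$. By \eqref{eq:norm}, the other terms contribute at most $e^{\eps C_1^2N^2+O(N)}$. Hence
\begin{equation}\label{eq:qupper}
q(x)\le\frac{(C_1^2+1)\eps}{2a}\qquad(|x|\le2).
\end{equation}

The last inequality in \eqref{eq:norm} allows us to apply Proposition \ref{prop:MA} to $M/\eta$ with $\Omega=\R^d$. Almost everywhere on $\{q>0\}$,
\[
\frac{D^-(X)}2\le\det H_1+\det H_2\le\det(H_1+H_2)\le\Big(\frac{\tr D^2\Psi}d\Big)^d .
\]
So Lemma \ref{lem:growth} applies with $c_0=\frac12(D^-(X)/2)^{1/d}-1$, which is positive precisely because $D^-(X)>2^{d+1}$. It produces a point $x$ with $|x|\le2$ and $q(x)\ge c_0$. This contradicts \eqref{eq:qupper} when $\eps<2ac_0/(C_1^2+1)$.
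\end{proof}

\begin{proof}[Proof of Theorem \ref{thmA}(2) and Corollary \ref{corC}]
Insert \eqref{eq:weighted} into \eqref{eq:tensor}. Use $|j-k|^2\le8|\omega|^2+8|\omega+\frac{j-k}2|^2$ and $W(t)\le W(t')e^{|t-t'|}$. After renaming $\eps$, we obtain for every $\eps>0$
\[
W(t)|f_\omega(t)-g_\omega(t)|\le Ce^{(1+\eps)a|\omega|^2}\sup_iW(x_i)|\Sigma_{f,g}(z_i)|.
\]
The choice $I=\R^d$ gives \eqref{eq:stable}. If $\|f\|_\infty,\|g\|_\infty\le1$, then $|\Sigma_{f,g}|\le C$, so the samples with $\dist(x_i,I)>R$ contribute at most $Ce^{-R}$. Corollary \ref{corC} now follows from Lemma \ref{lem:sync}.

For such $f$ and $g$ we also have $|\tM_{jk}|\le Ce^{-a|j-k|^2/2}$. Take a weighted geometric mean of this bound and \eqref{eq:weighted}, with $I=\R^d$ and $\eps$ small in terms of $\alpha$. This gives $|\tM_{jk}|\le C\|\Sigma_{f,g}\|_X^\alpha e^{-c|j-k|^2}$, which implies \eqref{eq:holder}.
\end{proof}

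\subsection{Signals without gaps}

\begin{proof}[Proof of Theorem \ref{thmD}]
By Lemma \ref{lem:gauss}, $\|\ff\|_\infty,\|\gs\|_\infty\le C$. By the decay of $\varphi$, there are $\gamma',r'>0$ such that every ball of radius $r'$ contains an index $n$ with $|\ff_n|\ge\gamma'$. Call such an index \emph{large}. Put $M=\ff\ff^*-\gs\gs^*$ and $\Delta=\sup_x\|M\|_x<\infty$. Since $|\tM_{jk}|\le\Delta$, it suffices by \eqref{eq:tensor} to prove that $\Delta\le C\|Q_M\|_X$.

Suppose that this fails. Then there is a sequence of pairs, and there are numbers $\eta>0$, with $\|Q_M\|_X\le\eta$ and $\Delta/\eta=e^{2aN^2}\to\infty$. After an integer translation, $\|M\|_x\ge\Delta/2$ at a point with $|x|\le\sqrt d$.

For a large index $n$, the set of $\tau\in\T$ with $|\ff_n+\tau\gs_n|<e^{-N}$ has measure $O(e^{-N})$. So we can choose $\tau$ such that $u=\ff+\tau\gs$ satisfies $|u_n|\ge e^{-N}$ at all large indices with $|n|\le N^2$. Since $u$ is bounded, it follows that $L_Nu\to|x|^2/2$ locally uniformly.

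By \eqref{eq:bracket}, $M/\eta=[u,v]$ for some $v$. Fix a large index $n\in B_{r'}$. Subtracting a real multiple of $u$ from $v$, we may assume that $\re(u_n\overline{v_n})=0$. Then
\[
|M_{nn}|=2\eta|u_n||v_n|,\qquad M_{jn}=i\eta(u_j\overline{v_n}-v_j\overline{u_n}).
\]
Together with $|M_{jn}|\le\Delta e^{a|j-n|^2/2}$, this gives $|v_j|\le Ce^{2N+2aN^2+a|j-n|^2/2}$. So \eqref{eq:growth} holds.

Along a subsequence, $L_N(M/\eta)\to\Psi$. The function $q=\Psi-|x|^2$ satisfies $q\le1=q(0)$. Proposition \ref{prop:MA} applies with $\Omega=\R^d$ and $H_1=\mathrm{Id}$. It gives $\det H_2\ge D^-(X)/2-1>1$, and hence
\[
\tr D^2\Psi\ge d+d\,(D^-(X)/2-1)^{1/d}>2d
\]
almost everywhere on $\{q>0\}$. By Lemma \ref{lem:growth}, $q$ cannot have a positive maximum. This is a contradiction.
\end{proof}

\subsection{Instability below the threshold}

We perturb a single Gaussian. For $k\in\Z^d$ and a finitely supported sequence $b$, put
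\[
v_j=b_je^{a|j-k|^2/2},\qquad h=\sum_jv_jT_j\varphi,\qquad M=v\ee_k^*+\ee_kv^*,
\]
where $\ee_k$ is the $k$-th unit vector. Then $M$ is the matrix of the pair $T_k\varphi\pm\frac12h$, and
\begin{equation}\label{eq:test}
Q_M(x,\xi)=2\re\sum_jb_je^{-2a|x-\frac{j+k}2|^2}e^{-\pi i(j-k)\cdot\xi}.
\end{equation}
The centers $(j+k)/2$ have density $2^d$, and each carries two real parameters.

\begin{lemma}\label{lem:test}
Suppose that $\|b\|_\infty=|b_l|=1$ for some $l\ne k$. The following holds with constants independent of $b$, $k$ and $l$.
\begin{enumerate}
\item If $X$ is stable at the Gaussians, then $1\le Ce^{C|l-k|^2}\|Q_M\|_X$.
\item If $b_k=0$, then the pair $f,g=T_k\varphi\pm\frac12h$ satisfies $\|f_\omega-g_\omega\|_\infty\ge ce^{a|\omega|^2}$ for some $\omega$ with $|\omega+\frac{l-k}2|\le C$. Moreover, $\|\Sigma_{f,g}\|_{L^\infty(\R^{2d})}\ge c$.
\end{enumerate}
\end{lemma}

\begin{proof}
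(1) We may take $k=0$. For $s\in\R$, put $b^s=b-is\ee_0$. Then
\[
h(t)-is\varphi(t)=e^{\frac23a|t|^2}\sum_jb^s_je^{-\frac32a|j-\frac43t|^2}.
\]
We have $\|b^s\|_\infty\ge1$, and this norm is attained at $l$ or at $0$. By Lemma \ref{lem:gauss}, $\|h-is\varphi\|_{L^\infty(B_r)}\ge c$ for $r=|l|+C$ and every $s\in\R$.

Apply \eqref{eq:gauss} to $g=\varphi+\theta h$ and let $\theta\to0^+$. An optimal phase has the form $1+is\theta+O(\theta^2)$ with $s$ real and bounded. So the left-hand side is at least $c\theta-O(\theta^2)$. By \eqref{eq:spec}, the right-hand side is at most $Ce^{\mu r^2}(\theta\|Q_M\|_X+O(\theta^2))$.

(2) Here $|\tM_{lk}|=1$ is the largest modulus of an entry of $\tM$. The first claim is Lemma \ref{lem:gauss} applied to the sum in \eqref{eq:tensor}, as a function of $(x,\omega)\in\R^{2d}$. For the second claim, the coefficient of $e^{-\pi i(l-k)\cdot\xi}$ in $Q_M(x,\cdot)$ is a combination of lattice translates of a Gaussian in $x$, with one coefficient of modulus one. By Lemma \ref{lem:gauss}, $|Q_M|\ge c$ somewhere on $\R^d\times[-1,1]^d$.
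\end{proof}

\begin{remark}\label{rem:exponent}
For $b=\ee_l$ we have $|Q_M|\le2$. Letting $|l-k|\to\infty$ in Lemma \ref{lem:test}(2) shows that \eqref{eq:stable} is impossible for $\eps<0$.
\end{remark}

Suppose now that $D=D^-(X)<2^{d+1}$, and put $\kappa=(D/2)^{1/d}<2$. There are balls $B(k,N)$, with $k\in\Z^d$ and $N\to\infty$, that contain at most $(D+o(1))|B_N|$ window positions. Choose $\kappa_N\to\kappa$ such that twice the number of indices with $0<|j-k|\le\kappa_NN$ exceeds the number of these positions. By real linear algebra, there is a $b$ supported on these indices, with $\|b\|_\infty=|b_l|=1$ for some $l$, such that \eqref{eq:test} vanishes at all samples with $x_i\in B(k,N)$. At all other samples $|x_i-\frac{j+k}2|\ge(1-\kappa_N/2)N$ for $j\in\supp b$. Therefore
\begin{equation}\label{eq:null}
\|Q_M\|_X\le\exp\big(-\tfrac a2(2-\kappa)^2N^2+o(N^2)\big).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thmB}]
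In (1) and (2) we may assume that $D<2^{d+1}$ and use the sequence $b$ just constructed.

(1) Lemma \ref{lem:test}(2) and \eqref{eq:stable} give $1\le Ce^{\eps a(\kappa_NN/2+C)^2}\|Q_M\|_X$. By \eqref{eq:null}, $(2-\kappa)^2\le\eps\kappa^2/2$. This means $\kappa\ge2/(1+\sqrt{\eps/2})$, and $D=2\kappa^d$.

(2) Put $\theta=e^{-a\kappa_N^2N^2/2}$. The signals $T_k\varphi\pm\frac\theta2h$ are uniformly bounded, and their matrix is $\theta M$. Apply \eqref{eq:holder} to a fixed multiple of them. Lemma \ref{lem:test}(2) gives $\theta\le C(\theta\|Q_M\|_X)^\alpha$. By \eqref{eq:null}, $\alpha(\kappa^2+(2-\kappa)^2)\le\kappa^2$, which is the claim.

(3) Suppose that $D<\lambda^d$ for some $\lambda<2$, and take balls $B(y,N)$ as above. By complex linear algebra, for large $N$ there is a sequence $b'$ supported in $|m-2y|\le\lambda N$, with $\|b'\|_\infty=|b'_{m_0}|=1$, such that
\[
F(x,\xi)=\sum_mb'_me^{-2a|x-m/2|^2}e^{-\pi im\cdot\xi}
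\]
vanishes at all samples with $x_i\in B(y,N)$. Then $\|F\|_X\le e^{-cN^2}$. Choose $k\in\Z^d$ with $0<|m_0-2k|\le C$, and put $b_j=b'_{j+k}$ and $l=m_0-k$. By \eqref{eq:test}, $Q_M=2\re(e^{2\pi ik\cdot\xi}F)$. As $|l-k|$ is bounded, this contradicts Lemma \ref{lem:test}(1).
\end{proof}

In the construction leading to \eqref{eq:null}, the largest coefficient of $b$ may lie far from $k$. This is why Theorem \ref{thmB}(1) depends on $\eps$. General position rules this out, by the equality case of the divergence argument in Gromov's proof of the isoperimetric inequality \cite{MS}.

\begin{proof}[Proof of Theorem \ref{thmA}(3)]
Take $b$ as in \eqref{eq:null} and translate so that $k=0$. By Lemma \ref{lem:test}(1), it suffices to show that $l=o(N)$ along a subsequence.

Put $u=\ee_0$ and $v'=ie^{10aN^2}v$. Then $[u,v']=e^{10aN^2}M$, condition \eqref{eq:growth} holds, and $L_Nu=0$. Since $v_0=0$, we have $\|M\|_x=\sqrt2\|u\|_x\|v\|_x$. So $L_N[u,v']$ differs from $L_Nv$ by a constant, and is $\kappa_N$-Lipschitz. Furthermore,
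\begin{equation}\label{eq:twosided}
e^{-2a|x-l/2|^2}\le\|M\|_x\le C\qquad(x\in\R^d).
\end{equation}
Pass to a subsequence along which $L_N[u,v']\to\Psi$ and $l/(2N)\to x_*$. Then $\Psi$ is $\kappa$-Lipschitz. By \eqref{eq:twosided}, the function $q=\Psi-|x|^2$ satisfies $5-|x-x_*|^2\le q(x)\le5$. In particular, $q$ is maximal at $x_*$, and $q>0$ on $B_1$ because $|x_*|\le\kappa/2<1$.

Since $Q_M$ vanishes at the samples with positions in $B_N$, Proposition \ref{prop:MA} applies with $\Omega=B_1$ and $H_1=0$. Almost everywhere on $B_1$ it gives $\det D^2\Psi\ge\kappa^d$, and hence $\tr D^2\Psi\ge d\kappa$. On the other hand, mollification and the divergence theorem bound the mass of the distributional Laplacian of $\Psi$ in $B_1$ by
\[
\kappa|\partial B_1|=d\kappa|B_1|.
\]
So this Laplacian equals $d\kappa$ on $B_1$, and $\Psi$ is smooth there. Equality in the inequality between the arithmetic and geometric means gives $D^2\Psi=\kappa\,\mathrm{Id}$ on $B_1$. Thus $\nabla\Psi(x)=\kappa x+p$ on $B_1$, and the bound $|\nabla\Psi|\le\kappa$ forces $p=0$.

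It follows that $q(x)=q(0)-(1-\kappa/2)|x|^2$ on $B_1$. As $x_*\in B_1$ is a maximum point and $\kappa<2$, we conclude that $x_*=0$. This means $l=o(N)$.
\end{proof}

\section{Appendix}

\subsection{Proof of Theorem \ref{thmA}(1)}

We perturb the points at random. The argument combines the symmetrization of Vapnik and Chervonenkis \cite{VC} with two standard results.
\begin{enumerate}
\item[(a)] Given $L\ge s$ real polynomials of degree at most four in $s$ variables, the number of their sign patterns is at most $(CL/s)^s$ \cite{Warren,PollackRoy}.
\item[(b)] The Lov\'asz local lemma \cite[Lemma 5.1.1]{AS}. Consider finitely many events $E$, each determined by some members of a family of independent variables. Suppose that there are numbers $\pi_E\in[0,1)$ with $\mathbb P(E)\le\pi_E\prod(1-\pi_{E'})$, where the product runs over the other events that share a variable with $E$. Then with positive probability none of the events occurs.
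\end{enumerate}

Denote the given points by $z_i^0=(x_i^0,\xi_i^0)$. Let the $z_i$ be independent, with $z_i$ uniformly distributed in a closed cube of fixed side length centered at $z_i^0$. Choose the side so that $|z_i-z_i^0|\le\min\{\delta,1\}$. The resulting set is admissible. Let $E_{y,N}$ be the event that the condition in Definition \ref{def:gp} fails for $y$ and $N$. It is relatively open, and it depends only on the $O(N^d)$ points with $x_i^0\in B(y,N+1)$. In Steps 1 and 2 we take $y=0$ and $N$ large.

\textbf{Step 1: One point and one matrix.} Let $\zeta$ be a bounded complex random variable with $\mathbb P(|\zeta-w|<t)\le Ct$ for all $w\in\C$ and $t>0$. If $|\zeta-w|\ge t$ and $t\le1$, then $|\zeta-w|\ge ct(1+|w|)$. Factor a polynomial $p$ of degree at most $n$ into linear factors. With probability at least $1-Cnt$, we find that $|p(\zeta)|$ is at least $(ct)^n$ times the largest modulus of a coefficient of $p$.

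Let $M\neq0$ be supported in $B_N\times B_N$, and let $|x_i^0|\le N+1$. Write $z_i=(x_i^0+x',\xi)$. Up to a factor of modulus $e^{O(N)}$, $Q_M(z_i)$ is a polynomial in the $2d$ independent variables $e^{2ax'_m}$ and $e^{-\pi i\xi_m}$, $1\le m\le d$. Its degree is at most $4N$ in each variable. Since $(j,k)\mapsto(j+k,j-k)$ is injective, its coefficients are the numbers $M_{jk}e^{-a|x_i^0-j|^2-a|x_i^0-k|^2}$. The largest of them has modulus at least $e^{-CN}\|M\|_{x_i}$.

Substitute the variables one at a time. With probability at least $1-CNt$,
\[
|Q_M(z_i)|\ge e^{-CN}(ct)^{8dN}\|M\|_{x_i}.
\]
Choosing $t=e^{-\sqrt N/(16d)}$, we obtain
\begin{equation}\label{eq:smallball}
\mathbb P(z_i\text{ is $N$-small for }M)\le1/K,\qquad K=\lfloor e^{c\sqrt N}\rfloor .
\end{equation}
No point is $N$-small for $M=0$.

\textbf{Step 2: All matrices.} Fix nonempty sets $S,S'\subset\Z^d\cap B_N$ and put $s=2\#S+2\#S'$. Fix also a set $\mathcal I$ of $m=s+\lfloor N^{d-1/4}\rfloor+1$ indices $i$ with $|x_i^0|\le N+1$. Let $F$ be the event that there are $u,v$, supported in $S,S'$, for which all $z_i$, $i\in\mathcal I$, are $N$-small for $[u,v]$.

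Generate each $z_i$, $i\in\mathcal I$, by drawing $K$ independent copies and selecting one of them uniformly at random. Condition on the selected points, and suppose that $F$ occurs. Fix a witness $(u,v)$ from a countable dense set. By \eqref{eq:smallball}, the expected number of unselected copies that are $N$-small for $[u,v]$ is at most $m$. With probability at least $\frac12$ there are at most $2m$ of them. Hence $\mathbb P(F)\le2\,\mathbb P(F')$, where $F'$ is the event that, for some $(u,v)$, all selected points and at most $3m$ copies in total are $N$-small.

Now condition on the $Km$ copies instead. Being $N$-small is a polynomial inequality of degree four in the $s$ real parameters of $(u,v)$. By (a), at most $(CKm/s)^s$ different sets of $N$-small copies occur. Consider such a set with $n_i$ copies of $z_i$ and $\sum n_i\le3m$. The probability that it contains all selected points is $\prod_i(n_i/K)\le(3/K)^m$. Since $(m/s)^s\le e^m$, we get
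\[
\mathbb P(F)\le C^mK^{s-m}.
\]
We have $m=O(N^d)$, and there are at most $e^{CN^d}$ choices of $(S,S',\mathcal I)$. Thus, uniformly in $y$ and for large $N$,
\begin{equation}\label{eq:event}
\mathbb P(E_{y,N})\le\exp(-cN^{d+1/4}).
\end{equation}

\textbf{Step 3: All places and all scales.} Assign the number $e^{-N}$ to $E_{y,N}$. Each point $z_i$ enters $O(N^d)$ events of scale $N$. If $N_0$ is large, the numbers assigned to the events of scale $N\ge N_0$ that involve $z_i$ therefore have sum at most $\frac12$. The event $E_{y,N}$ involves $O(N^d)$ points, so the product in (b) is at least $e^{-CN^d}$. By \eqref{eq:event}, the hypothesis of (b) holds for every finite family of events $E_{y,N}$ with $N\ge N_0$, once $N_0$ is large enough.

Hence every such finite family can be avoided. The events are open subsets of a compact product of cubes, so some configuration avoids all of them. This configuration is in general position. \qed

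\end{document}
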